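\documentclass[a4paper,11pt]{article}

\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\hist}{\mathcal{H}_{t-1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\At}{\widetilde{A}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{\textbf{A Second-Moment Proof of the Regret Bound for Multi-Agent Thompson Sampling}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A team of agents can learn to coordinate efficiently when its reward splits into local terms that each involve few agents. For this setting, Verstraeten et al.\ introduced multi-agent Thompson sampling (MATS) and bounded its Bayesian regret by $O\big((\sigma^2 \At \rho T\log(\At T))^{1/2}\big)$, for $T$ time steps, $\rho$ groups, $\At$ local arms and $\sigma$-subgaussian noise. We derive this bound from the variance of a sample mean and the Cauchy--Schwarz inequality. The proof uses no confidence bound, tail inequality, union bound or entropy. It divides the leading constant by four and requires only that the noise have bounded variance. We also show that the additive term $2/\At$ in the original statement is incorrect when the noise is very small. The term that replaces it is optimal up to a constant factor, and outside the small-noise regime we recover the original inequality exactly as stated.
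\end{abstract}

\section*{Introduction}

Turbines in a wind farm, like traffic lights in a road network, act separately but are judged on a shared outcome. Such a team has exponentially many joint actions, far too many to try one by one. Learning remains possible when the outcome is a sum of observable local rewards, each controlled by a small group of agents.

Verstraeten et al.~\cite{mats} adapted Thompson sampling \cite{thompson} to this structure. Their main theorem states that the resulting algorithm, MATS, has Bayesian regret at most
\begin{equation}
\sqrt{64\sigma^2 \At\rho T\log(\At T)} + \frac{2}{\At},
\label{eq:original}
\end{equation}
which depends on the number $\At$ of local arms and not on the number of joint arms. Their proof follows the confidence-bound method \cite{rvr14,ls20}, which is the simplest earlier route to this rate that we know. One surrounds each sample mean by an interval, shows that the intervals rarely fail, sums their widths and tunes the failure probability.

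In this work, we show that the intervals can be dispensed with. The regret is controlled by the errors of the sample means at two joint arms: the one that is pulled and the one that is optimal. The first error is easy to sum, because every pull brings a new sample. The second is the difficulty, because the optimal arm may go unpulled while its estimate is poor. We observe that one application of Cauchy--Schwarz reduces it to the squared errors of local arms that are \emph{optimal and pulled at once}. A single variance computation then bounds both errors.

The outcome is Theorem~\ref{thm:regret}, which has a weaker noise assumption and a smaller leading term than (\ref{eq:original}). Its additive term is larger, and has to be: (\ref{eq:original}) omits the cost of trying each local arm for the first time, and is false for very small $\sigma$ (Proposition~\ref{prop:lower}). Corollary~\ref{cor:original} recovers (\ref{eq:original}) itself on the whole range of $\sigma$ for which it can hold, up to a constant factor in the condition that defines this range.

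\section*{Problem statement}

We use the model of \cite{mats}, with a single index for the local arms.

\begin{definition}
A multi-agent multi-armed bandit (MAMAB) consists of agents $i$ with finite action sets $\mathcal{A}_i$, and of $\rho$ groups of agents, which may overlap.
\begin{itemize}
\item A \emph{local arm} $j$ is a group together with one action for each of its members. There are $\At$ local arms in total.
\item A \emph{joint arm} $\va$ assigns an action to every agent. It thereby selects exactly $\rho$ local arms, one per group, for which we write $j\in\va$.
\item An unknown parameter $\theta$ is drawn from a prior. Given $\theta$, the rewards $X_{j,n}$ are independent, and $X_{j,1},X_{j,2},\dots$ have a common distribution with mean $\mu_j=\mu_j(\theta)$.
\item Pulling $\va$ pulls every $j\in\va$, and the $n$-th pull of $j$ reveals $X_{j,n}$. The mean reward of $\va$ is $\mu(\va)=\sum_{j\in\va}\mu_j$.
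\end{itemize}
\end{definition}

Let $\va_*=\argmax_{\va}\mu(\va)$. Ties are always broken by one fixed order on the joint arms, so $\va_*$ is a function of $\theta$.

\begin{definition}
If a policy $\pi$ pulls $\va_1,\dots,\va_T$, its Bayesian regret is
\begin{equation}
\E[R(T,\pi)] \triangleq \E\left[\sum_{t=1}^T \big(\mu(\va_*)-\mu(\va_t)\big)\right],
\end{equation}
where the expectation covers $\theta$, the rewards and the randomness of the policy.
\end{definition}

\section*{Multi-agent Thompson sampling}

Let $\hist$ record the joint arms pulled and the local rewards seen before time $t$, and write $\E_t=\E[\,\cdot\mid\hist]$. At time $t$, MATS uses fresh randomness to draw a vector $(\tilde\mu_{t,j})_j$ from the posterior distribution of $(\mu_j)_j$ given $\hist$. It then pulls
\begin{equation}
\va_t=\argmax_{\va}\sum_{j\in\va}\tilde\mu_{t,j}.
\end{equation}
In \cite{mats}, each local arm has its own independent prior, so the coordinates are drawn separately, and the maximum is found by variable elimination. Neither detail matters here. We use only \emph{probability matching}, which is immediate from the sampling rule:
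\begin{equation}
\text{given $\hist$, the arm $\va_t$ is independent of $\theta$ and distributed as $\va_*$.}
\tag{P}
\end{equation}

\section*{Bayesian regret analysis}

We assume that the following hold for almost every $\theta$.

\begin{assumption}
\label{as:means}
$\mu(\va)\in[0,1]$ for every joint arm $\va$.
\end{assumption}

\begin{assumption}
\label{as:noise}
$\operatorname{Var}(X_{j,1}\mid\theta)\le\sigma^2$ for every local arm $j$.
\end{assumption}

The first assumption is that of \cite{mats}. The second is weaker than theirs, since a $\sigma$-subgaussian variable has variance at most $\sigma^2$ \cite[Lemma 5.4]{ls20}.

If $j$ has been pulled before time $t$, let $\hat\mu_{t-1,j}$ be the average of its observed rewards and let $D_{t,j}\triangleq|\hat\mu_{t-1,j}-\mu_j|$. Otherwise, call $j$ \emph{untried} and let $D_{t,j}\triangleq0$. Let $I_{t,j}$ and $I_{*,j}$ be the indicators of $j\in\va_t$ and $j\in\va_*$, so that $\sum_j I_{t,j}=\sum_j I_{*,j}=\rho$. Sums over $t$ run from $1$ to $T$.

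\begin{lemma}
\label{lem:squares}
\emph{(Squared errors at pull times)} For every local arm $j$,
\begin{equation}
\E\Big[\sum_t I_{t,j}D_{t,j}^2\ \Big|\ \theta\Big]\le\sigma^2\log(2T).
\label{eq:squares}
\end{equation}
\end{lemma}

\begin{proof}
The first pull of $j$ contributes $0$ to the sum. For $1\le n<T$, pull number $n+1$ contributes $\big(\frac1n\sum_{s=1}^n X_{j,s}-\mu_j\big)^2$ if it takes place. Including all these squares, whether or not the pull takes place, can only increase the sum. Given $\theta$, the $n$-th square has mean at most $\sigma^2/n$. Finally, $\sum_{n=1}^{T-1}1/n\le\int_{1/2}^{T-1/2}dx/x\le\log(2T)$ by convexity of $1/x$.
\end{proof}

\begin{lemma}
\label{lem:errors}
\emph{(Errors at the pulled and optimal arms)} Under MATS, both $\E\big[\sum_{t,j}I_{t,j}D_{t,j}\big]$ and $\E\big[\sum_{t,j}I_{*,j}D_{t,j}\big]$ are at most $\sqrt{\sigma^2\At\rho T\log(2T)}$.
\end{lemma}

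\begin{proof}
For the pulled arms, the Cauchy--Schwarz inequality (C) gives
\begin{equation}
\E\Big[\sum_{t,j}I_{t,j}D_{t,j}\Big]^2
\stackrel{(\text{C})}{\le}\E\Big[\sum_{t,j}I_{t,j}\Big]\,\E\Big[\sum_{t,j}I_{t,j}D_{t,j}^2\Big]
\stackrel{(\ref{eq:squares})}{\le}\rho T\cdot\At\sigma^2\log(2T).
\end{equation}
For the optimal arm, note that $I_{*,j}D_{t,j}^2$ is a function of $\theta$ and $\hist$. Given $\hist$, the indicator $I_{t,j}$ is therefore independent of it, and has the same mean as $I_{*,j}$. Hence
\begin{equation}
\E_t[I_{*,j}D_{t,j}]^2
\stackrel{(\text{C})}{\le}\E_t[I_{*,j}]\,\E_t[I_{*,j}D_{t,j}^2]
\stackrel{(\text{P})}{=}\E_t[I_{t,j}I_{*,j}D_{t,j}^2].
\label{eq:key}
\end{equation}
There are $\At T$ pairs $(t,j)$, so by the tower rule,
\begin{equation}
\begin{split}
\E\Big[\sum_{t,j}I_{*,j}D_{t,j}\Big]^2
&\stackrel{(\text{C})}{\le}\At T\;\E\Big[\sum_{t,j}\E_t[I_{*,j}D_{t,j}]^2\Big]\\
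&\stackrel{(\ref{eq:key})}{\le}\At T\;\E\Big[\sum_j I_{*,j}\sum_t I_{t,j}D_{t,j}^2\Big]
\stackrel{(\ref{eq:squares})}{\le}\At T\cdot\rho\sigma^2\log(2T).
\end{split}
\label{eq:optimal}
\end{equation}
The last step conditions on $\theta$, which fixes the $\rho$ local arms with $I_{*,j}=1$.
\end{proof}

\begin{theorem}
\label{thm:regret}
Let $M\triangleq\min\{T,\At-\rho+1\}$. Under Assumptions~\ref{as:means} and~\ref{as:noise}, the MATS policy $\pi$ satisfies
\begin{equation}
\E[R(T,\pi)]\le\sqrt{4\sigma^2\At\rho T\log(2T)}+M.
\end{equation}
\end{theorem}

\begin{proof}
Let $u_t(\va)\triangleq1$ if $\va$ contains a local arm that is untried at time $t$, and $u_t(\va)\triangleq\sum_{j\in\va}\hat\mu_{t-1,j}$ otherwise. Let $F_t$ indicate that $\va_t$ contains an untried local arm. Using Assumption~\ref{as:means} in the first case and the triangle inequality in the second,
\begin{equation}
\begin{split}
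\mu(\va_*)-u_t(\va_*)&\le\sum_j I_{*,j}D_{t,j},\\
u_t(\va_t)-\mu(\va_t)&\le\sum_j I_{t,j}D_{t,j}+F_t.
\end{split}
\label{eq:split}
\end{equation}
The function $u_t$ is determined by $\hist$, so (P) gives $\E[u_t(\va_t)]=\E[u_t(\va_*)]$. Both are finite by Lemma~\ref{lem:errors}, as $|u_t(\va)|\le1+\sum_{j\in\va}D_{t,j}$. Adding the two lines of (\ref{eq:split}), summing over $t$ and taking expectations, we obtain
\begin{equation}
\E[R(T,\pi)]\le\E\Big[\sum_{t,j}I_{*,j}D_{t,j}\Big]+\E\Big[\sum_{t,j}I_{t,j}D_{t,j}\Big]+\E\Big[\sum_tF_t\Big].
\end{equation}
Lemma~\ref{lem:errors} bounds the first two terms. The first time step leaves $\At-\rho$ local arms untried, and each later step with $F_t=1$ removes at least one, so $\sum_tF_t\le M$.
\end{proof}

This completes the proof of the regret bound. Since $M\le\At$, it gives the rate $O\big((\sigma^2\At\rho T\log(\At T))^{1/2}\big)$ of \cite{mats} as $T$ grows, for every $\sigma>0$. Their consequence for sparse systems follows as well.

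\begin{corollary}
If each agent has at most $k$ actions and each group at most $d$ agents, then
\begin{equation}
\E[R(T,\pi)]\le2\rho\sqrt{\sigma^2k^dT\log(2T)}+\rho k^d.
\end{equation}
\end{corollary}

\begin{proof}
Each group has at most $k^d$ local arms, so $M\le\At\le\rho k^d$.
\end{proof}

We next recover the explicit inequality (\ref{eq:original}). Write $B\triangleq\sqrt{64\sigma^2\At\rho T\log(\At T)}$ for its first term.

\begin{corollary}
\label{cor:original}
Under Assumptions~\ref{as:means} and~\ref{as:noise}, MATS satisfies $\E[R(T,\pi)]\le B+2/\At$ in each of the following cases:
\begin{itemize}
\item[(a)] $M\le\frac34B+2/\At$. This holds for all $T$ if $\sigma^2\rho\ge1/24$, and for any $\sigma>0$ once $T\ge\At/(24\sigma^2\rho)$.
\item[(b)] Each $\mu_j$ lies almost surely in a fixed interval of length at most $6\sigma$.
\end{itemize}
\end{corollary}

\begin{proof}
If $\At=1$ the regret is zero, so let $\At\ge2$. Then $\log(\At T)\ge\log(2T)>2/3$.

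(a) Theorem~\ref{thm:regret} bounds the regret by $B/4+M$, which proves the claim. Under either of the two sufficient conditions, $M^2\le\At\min\{T,\At\}\le24\sigma^2\At\rho T\le(\frac34B)^2$.

(b) While $j$ is untried, let $\hat\mu_{t-1,j}$ be the midpoint of its interval. Use $D_{t,j}=|\hat\mu_{t-1,j}-\mu_j|$ and $u_t(\va)=\sum_{j\in\va}\hat\mu_{t-1,j}$ at all times, so that (\ref{eq:split}) holds without $F_t$. The first pull now contributes at most $9\sigma^2$ in Lemma~\ref{lem:squares}. Both lemmas thus hold with $\log(2T)$ replaced by $9+\log(2T)\le16\log(\At T)$, and the regret is at most $B$.
\end{proof}

Case (b) includes all rewards confined to a fixed interval of length $2\sigma$, such as rescaled Bernoulli rewards with their usual subgaussian parameter.

\section*{Discussion}

The proof rests on keeping both indicators on the right of (\ref{eq:key}). The factor $I_{t,j}$ restricts the sum to pull times, so that each sample size is counted at most once. This is why no bound that is uniform in time is needed. The factor $I_{*,j}$ restricts the sum to $\rho$ local arms that are fixed given $\theta$. This is why no bound that is uniform over arms is needed. Without that factor, (\ref{eq:optimal}) would give a regret proportional to $\At$ instead of $(\At\rho)^{1/2}$. The confidence-bound method needs both kinds of uniformity, and obtains them from exponential tails and a union bound.

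It remains to justify the additive term in Theorem~\ref{thm:regret}.

\begin{proposition}
\label{prop:lower}
For all integers $\At>\rho\ge1$ and $T\ge1$, there is a MAMAB with independent priors and noiseless rewards that satisfies Assumption~\ref{as:means}, and on which every policy has Bayesian regret at least $M/11$.
\end{proposition}

\begin{proof}
Take $\rho$ agents, each forming its own group. The first has $K=\At-\rho+1\ge2$ actions, whose means are independent Bernoulli$(1/K)$ variables. Every other agent has one action, of mean $0$. All rewards equal their means.

With probability $(1-1/K)^{K-1}\ge\exp(-1)$, exactly one action has mean $1$. Condition on this event, under which that action is uniformly distributed. Fix the random seed of the policy, and let $b_1,b_2,\dots$ be the actions the first agent would take if all rewards were $0$. With probability at least $1-t/K$, the good action is not among $b_1,\dots,b_t$. In that case the agent plays $b_t$ at time $t$ and loses $1$. As no step has negative regret and $M\le K$,
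\begin{equation*}
\E[R(T,\pi)]\ge\exp(-1)\sum_{t=1}^M\Big(1-\frac tK\Big)\ge\exp(-1)\,M\,\frac{K-1}{2K}\ge\frac M{11}.\qedhere
\end{equation*}
\end{proof}

Noiseless rewards are $\sigma$-subgaussian for every $\sigma>0$. Hence, for $\At>\rho$, the bound (\ref{eq:original}) fails on some instance whenever its value is below $M/11$, while Corollary~\ref{cor:original}(a) proves it whenever its value is at least $4M/3$. For example, with $\rho=1$, $\At=T=100$ and $\sigma=10^{-3}$, the value of (\ref{eq:original}) is below $2.5$, but the regret exceeds $9$. The term is lost in \cite[Lemma 2]{mats}, where the confidence widths are summed as if the pull counts started at one, although the width at count zero is infinite.

\section*{Related work}

The cancellation of $u_t$ in the proof of Theorem~\ref{thm:regret} is due to Russo and Van Roy \cite[Proposition 1]{rvr14}. They take $u_t$ to be an upper confidence bound, and their finite-armed analysis also pays separately for first pulls. The textbook proofs \cite[Chapter 36]{ls20} and \cite[Chapter 3]{slivkins} use the same method, as does \cite{mats}. Bubeck and Liu \cite{bubeckliu} sharpen the confidence bounds to remove the logarithm for a single agent with rewards in $[0,1]$. All of these arguments rely on tail inequalities. Indexing rewards by pull number, as in Lemma~\ref{lem:squares}, is standard \cite[Section 4.6]{ls20}.

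Using Cauchy--Schwarz to pass from the optimal arm to an independently pulled arm goes back to the information ratio of Russo and Van Roy \cite{rvr16}. Bubeck and Sellke \cite{bubecksellke} carry this out for semi-bandits, which include MAMABs, one indicator $I_{*,j}$ at a time. These works bound the resulting squares by relative entropies and then telescope an entropy. For bounded rewards, this avoids the factor $\log T$, and we do not improve on such bounds. However, they scale with the range of the rewards, or with their spread under the posterior, whereas (\ref{eq:original}) scales with the noise level alone.

The closest statement to (\ref{eq:key}) that we know is the decoupling lemma of Zhang \cite[Lemma 1]{zhang}. It reduces the regret to the squared prediction error of a posterior sample, which then needs a separate analysis. Inequality (\ref{eq:key}) is the same step with the indicator of optimality retained. Our contribution is to apply it to sample means and to condition on $\theta$, which turns the remaining sum into Lemma~\ref{lem:squares}. We have not seen this combination elsewhere. Charging regret to the pulls of the optimal arm is also a theme of the frequentist analysis of Agrawal and Goyal \cite{agrawal}.

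For linear bandits, second-moment analyses were given by Kalkanl{\i} and \"Ozg\"ur \cite{kalkanli} and by Hamidi and Bayati \cite{hamidi}. They track the posterior covariance and give bounds that are linear in the dimension. Zhu, Duchi and Van Roy \cite{zhu} show that an additive start-up cost, independent of the noise, is unavoidable in the linear-Gaussian model; Proposition~\ref{prop:lower} is an elementary instance of the same phenomenon. Frequentist guarantees for a variant of MATS, a separate question, are proved by Jin et al.~\cite{jin}.

\section*{Conclusions}

The Bayesian regret bound for MATS follows from probability matching, the variance of a sample mean and the Cauchy--Schwarz inequality. The argument has no parameter to tune, lowers the leading constant from $8$ to $2$, and covers all noise of bounded variance. It also gives the additive term its correct order, which is the number of time steps that can be spent on untried local arms.

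\end{document}
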